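# A sharp threshold for ordinal pattern dependence and Kendall's test under positive quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. pairs with continuous marginals, and regard the two ordinal patterns as coincident if their Kendall correlation is at least $s\ge 0$. The axioms for dependence measures ask that positive quadrant dependence should not make this event less likely. We show that, for large $n$, there is a sharp threshold at
$$s_*=\frac{\pi^2}{3\log^2 2}-\frac{4}{\log 2}-1=0.0766\ldots$$
For $s$ bounded away from $s_*$, the inequality holds without error term for all positively quadrant dependent laws if $s<s_*$, and it fails for some such law if $s>s_*$. This identifies the exponential rate of levels at which Kendall's test stops being unbiased. Furthermore, above any fixed copula with density bounded away from zero, concordance ordering is respected for large $n$ and all $s$ near its Kendall's tau.

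## 1. Introduction

Ordinal patterns, which go back to Bandt and Pompe [1], describe a window of a time series by its ranks. Ordinal pattern dependence [10] compares the probability that two series show the same pattern with its value under independence. Since long patterns hardly ever coincide, Schnurr and Dehling [11] also give weight to patterns which are close in some metric.

It is natural to ask whether such quantities respect concordance ordering, the fifth axiom of Grothe et al. [8]. For exact coincidence this was claimed in [3] and refuted by Silbernagel and Schnurr [13]. We ask how much tolerance is needed to restore the axiom. Throughout, the pairs of observations are i.i.d. with continuous marginals, and tolerance is measured in Kendall's distance.

Approximate coincidence is then the rejection region of Kendall's test. Its probability is known to increase under regression dependence and related orders, by work of Lehmann [9], Yanagimoto and Okamoto [16] and Schriever [12]. These orders are stronger than concordance ordering, for which the classical results concern the *mean* of Kendall's statistic [15]. Large deviations of the statistic under a general copula are given by a variational problem, see Borga et al. [4]. Under independence that problem is solved by the Frank copula, see Starr [14].

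For comparison with independence, we determine the critical tolerance. In Section 3 we construct counterexamples for critical values above $s_*$. In Sections 4 and 5 we prove that, for large $n$, there are none between $0$ and any $s_0<s_*$. The main step is an entropy inequality which compares a positively quadrant dependent copula, possibly singular, with independence. We also prove the fifth axiom, for large $n$ and a fixed window of critical values, when the smaller copula has density bounded away from zero. Our lower bounds on $n$ are not explicit, and we do not determine how far the positive result extends to negative critical values.

## 2. Preliminaries

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with copula $C$. We may take the marginals to be uniform, and we identify copulas with their measures. Write $C_\perp(u,v)=uv$. The copula $C$ is *positively quadrant dependent* (PQD) if $C\ge C_\perp$ pointwise. For i.i.d. pairs, concordance ordering of $(\mathbf X,\mathbf Y)$ in the sense of [8] is the pointwise order of the copulas, since cdfs and survival functions factorize.

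Put $k(z,z')=-1$ if $(u-u')(v-v')<0$, where $z=(u,v)$ and $z'=(u',v')$, and put $k(z,z')=1$ otherwise. In the first case the points are *discordant*. The number $T$ of discordant pairs is Kendall's distance between the ordinal patterns of $\mathbf X$ and $\mathbf Y$. Let
$$S=\frac{n(n-1)}4-T=\frac12\sum_{i<j}k(Z_i,Z_j),\qquad \hat\tau_n=\frac{4S}{n(n-1)} .$$

**Definition 2.1.** For $0\le t<\binom n2$, the *ordinal pattern dependence with tolerance $t$* is
$$\operatorname{OPD}_n^t=\frac{\Pr_C(T\le t)-\Pr_{C_\perp}(T\le t)}{1-\Pr_{C_\perp}(T\le t)} .$$

For $t=0$ this is the usual coefficient.

For signed measures put $Q(\eta)=\iint k\,d\eta\,d\eta$. For probability measures this is Kendall's tau, and we write $\tau(\gamma)=Q(\gamma)$. Relative entropy is denoted by $H(\gamma|C)$. Integrals without a specified measure are Lebesgue integrals, and $c,K$ are positive constants which may change from line to line. If $D=C-C_0$ is a difference of copulas, then
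$$\tau(C)-\tau(C_0)=4\int D\,d(C+C_0). \tag{2.1}$$

Under independence, $T$ is a sum of independent variables uniform on $\{0,\dots,j-1\}$, $j\le n$. Hence
$$\frac1n\log E_{C_\perp}e^{\theta S/n}\to\Lambda(\theta):=\int_0^1\log\frac{\sinh(\theta x/2)}{\theta x/2}\,dx .$$
We set
$$\tau_\theta:=4\Lambda'(\theta)=1-\frac4\theta+\frac4{\theta^2}\int_0^\theta\frac{x\,dx}{e^x-1},\qquad I(s):=\sup_\theta\Big(\frac{\theta s}4-\Lambda(\theta)\Big).$$
With $\theta_*=\log2$ we have $\tau_{\theta_*}=s_*$. We also need $\bar\theta=\log 2.4$, for which $0.0965<\tau_{\bar\theta}<0.0966$. On $[0,\bar\theta]$ we have $\Lambda''\ge1/40$, because $x^{-2}-(2\sinh(x/2))^{-2}\ge \frac1{12}-\frac{x^2}{240}$.

**Lemma 2.2.** *Let $D=C-C_0\ge0$ and $C_\varepsilon=C_0+\varepsilon D$. For every function $f$,*
$$\begin{aligned}\frac{d}{d\varepsilon}E_{C_\varepsilon}f(T)={}&2n(n-1)\int D(z)\,E^{z,z}[f(T)-f(T+1)]\,dC_\varepsilon(z)\\&-n(n-1)(n-2)\iint D(z)k(z',z'')\,E^{z,z',z''}[f(T)-2f(T+1)+f(T+2)]\,dC_\varepsilon(z')dC_\varepsilon(z'').\end{aligned}$$
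*Here the superscripts are fixed sample points, and the other points are i.i.d. with law $C_\varepsilon$. In the second integral $z=(u',v'')$, so that $z$ is uniform. Moreover, for any function $\varphi$ of the two patterns,*
$$|E_C\varphi-E_{C_0}\varphi|\le 4n^3\|\varphi\|_\infty\int D\,d(C+C_0+C_\perp).\tag{2.2}$$

*Proof.* The derivative is a sum of $n$ terms, in each of which one point is integrated against $C-C_0$. Fix the other points $(u_j,v_j)$. Up to functions of a single coordinate, the integrand equals $\sum_{j,l}b_{jl}1_{\{u>u_j,\,v>v_l\}}$, where $b_{jl}$ is its mixed difference at $(u_j,v_l)$. Its integral is therefore $\sum b_{jl}D(u_j,v_l)$. This gives (2.2).

For $f(T)$, evaluate $T$ with the moving point at $(u_j,v_l)$. Then $b_{jj}=2[f(T)-f(T+1)]$. For $j\ne l$, crossing $u_j$ changes $T$ by $\operatorname{sgn}(v_j-v_l)$, and crossing $v_l$ changes it by $\operatorname{sgn}(u_l-u_j)$. Thus $b_{jl}=-k(z_j,z_l)[f(T)-2f(T+1)+f(T+2)]$. ∎

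## 3. Counterexamples above the threshold

Let $p$ be the probability mass function of the number of inversions of a uniform permutation of $n-2$ objects.

**Theorem 3.1.** *(a) Let $n\ge3$ and $t\ge0$ be integers. Suppose that $t\le n-3$ or*
$$p(t-n+3)>p(t-2n+4)+p(t-2n+5).\tag{3.1}$$
*Then $\operatorname{OPD}_n^t<0$ for some PQD copula.*

*(b) Let $s_0>s_*$. For all sufficiently large $n$ and every $s\in[s_0,1]$, some PQD copula satisfies $\Pr_C(\hat\tau_n\ge s)<\Pr_{C_\perp}(\hat\tau_n\ge s)$.*

*Proof.* For small $r,\eta>0$, choose a nonzero smooth function $\chi$ supported in $[r,2r]\times[1-2r,1-r]$ with $0\le\chi\le1-\eta$ and $\int\chi(1-\chi)\le2\eta\int\chi$. With $\{\cdot\}$ denoting the fractional part, put
$$D(u,v)=\chi(u,v)\,b(u+v),\qquad b(x)=\frac{\{Mx\}(1-\{Mx\})}{2M^2}.$$
The measure $C=C_\perp+D$ has a density $1-\chi+O(1/M)$, together with a positive singular part on the lines $u+v\in\mathbb Z/M$. On these lines $D$ vanishes. For large $M$, therefore, $C$ is a PQD copula with $\int D\,dC\le3\eta\int D$.

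We apply Lemma 2.2 to $f=1_{\{\cdot\le t\}}$. The two differences of $f$ are $1_{\{T=t\}}$ and $1_{\{T=t\}}-1_{\{T=t-1\}}$.

Suppose that (3.1) holds, and let $r\to0$. In the first integral, $z$ is discordant with all free points, up to probability $O(r)$. The expectation is thus $p(t-2n+4)+O(r)$.

In the second integral, again up to $O(r)$, the points $z'$ and $z''$ are uniform on the left and upper edges. Then $k(z',z'')=1$, and $T-(n-3)$ has the law of $p$ convolved with the uniform law on $\{0,\dots,n-3\}$. Integration over $\varepsilon$ gives
$$\frac{\Pr_C(T\le t)-\Pr_{C_\perp}(T\le t)}{n(n-1)\int D}=p(t-2n+4)+p(t-2n+5)-p(t-n+3)+O(r+\eta),$$
which is negative for small $r,\eta$.

Now suppose that $t\le n-3$. A free point is concordant with $z$ with probability $O(r)$. Hence $\{T=t\}$ in the first integral and $\{T=t-1\}$ in the second both have probability $O(r^{n-2-t})$. Given $z$, the same bound holds for $\{T=t,\ k(z',z'')=-1\}$.

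In contrast, $\{T=t,\ k(z',z'')=1\}$ has probability at least $cr^{n-3-t}$. To see this, take $v'\in[\frac14,\frac12]$ and $u''\ge\frac12$. Let $n-3-t$ free points form an increasing chain in $[0,r]\times[0,\frac14]$, and let the other $t$ form one in $[\frac14,\frac12]\times[\frac12,\frac34]$. The derivative is therefore negative for small $r$, which proves (a).

For (b), choose $\theta>\log2$ with $\tau_\theta<s_0$. The law proportional to $p(j)e^{-\theta j/n}$ is log-concave, with mean $(1-\tau_\theta)n^2/4+o(n^2)$ and variance $O(n^3)$. For large $n$ its mode thus exceeds $t=\lfloor(1-s)n(n-1)/4\rfloor$, so that $p(j)\ge e^{\theta/n}p(j-1)$ for $j\le t$. Since $e^{\theta(n-2)/n}>2$, (3.1) holds whenever $t>n-3$. ∎

Note that the case $t=0$ contradicts Theorem 4.1 of [13] for pattern lengths at least three. To see this, let the unstarred pairs there be i.i.d. with copula $C_\perp$, and let the starred pairs be independent of them and i.i.d. with the copula above. All the conditional inequalities assumed in that theorem then hold.

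## 4. An entropy inequality below the threshold

We call a copula *regular* if its measure dominates $\varrho$ times Lebesgue measure for some $\varrho>0$.

**Theorem 4.1.** *(a) Let $0\le s_0<s_*$. There is $n_0$ such that for all $n\ge n_0$, all $s\in[0,s_0]$ and all PQD copulas $C\neq C_\perp$,*
$$\Pr\nolimits_C(\hat\tau_n\ge s)>\Pr\nolimits_{C_\perp}(\hat\tau_n\ge s).$$

*(b) Let $C_0$ be regular. There are $\sigma>0$ and $n_0$ such that for all $n\ge n_0$, all $s$ with $|s-\tau(C_0)|\le\sigma$ and all copulas $C\ge C_0$ with $C\ne C_0$,*
$$\Pr\nolimits_C(\hat\tau_n\ge s)>\Pr\nolimits_{C_0}(\hat\tau_n\ge s).$$

Note that $n_0$ does not depend on $C$. The proof is completed in Section 5. The constant $s_*$ enters through the next proposition.

Let $w$ be the density of the Frank copula
$$\Gamma(u,v)=-\frac1\theta\log\Big(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big),$$
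which satisfies $\tau(\Gamma)=\tau_\theta$, see [6]. For $\theta=0$ we put $w=1$. Define
$$d\gamma_\theta=\frac{w\,dC}{\int w\,dC},\qquad R(\theta)=\frac\theta4\tau(\gamma_\theta)-H(\gamma_\theta|C)-\Lambda(\theta).$$

**Proposition 4.2.** *Let $C$ be PQD with $\tau(C)\le s_*$.*

1. *For $0\le\theta\le\theta'<\theta_*$ we have $R(\theta)\ge c\,\theta\,\tau(C)$, where $c>0$ depends only on $\theta'$.*
2. *For $\theta_*\le\theta\le\bar\theta$ we have $R(\theta)\ge-(\theta-\theta_*)^2/100$.*
3. *We have $\tau(\gamma_{\bar\theta})>s_*$.*

*Proof.* Let $0<\theta\le\bar\theta$. Subscripts $u,v$ denote partial derivatives.

**Step 1: the Frank copula.** Put
$$p=\Gamma_u,\quad q=\Gamma_v,\quad A=2p-1,\quad B=2q-1,\quad \xi=AB,\quad W=2w+\theta\xi,$$
$$\kappa=1-u-v+2\Gamma,\quad g=2\kappa-1=\int k(\cdot,z')\,d\Gamma(z'),\quad w_0=\frac{\theta}{e^\theta-1}.$$
Differentiation gives
$$w=w_0e^{\theta\kappa},\qquad w_u=\theta wA,\qquad w_v=\theta wB,\qquad w_{uv}=\theta wW .$$
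In particular, $0.625\le w\le1.501$ and $0<W\le3.878$. The density $w$ is invariant under reflection in both diagonals. Since $\Gamma\ge uv$,
$$\kappa\ge uv+(1-u)(1-v).\tag{4.1}$$

We have $pq=(w/\theta)(1-e^{-\theta\Gamma})$, and the same identity holds for $(1-p)(1-q)$ with $\kappa-\Gamma$ in place of $\Gamma$. Hence
$$\hat\kappa:=\frac{1+\xi}2=pq+(1-p)(1-q)\ \ge\ r:=\frac{w-w_0}\theta=\frac{e^{\theta\kappa}-1}{e^\theta-1}.\tag{4.2}$$

Finally, $q/(1-q)=e^{-\theta v}(e^{\theta u}-1)/(1-e^{-\theta(1-u)})$. Thus $B$ increases in $u$ and decreases in $v$, and $B(u,u)\le0$ for $u\le\frac12$. The same formula gives
$$B(\tfrac12,v)=\tanh\frac{\theta(1-2v)}4\le0.216,\qquad B(u,0)-B(u,1)\le2\tanh\frac\theta4\le0.432.\tag{4.3}$$
Also, $w(\frac12,\frac12)=\frac\theta4\coth\frac\theta4\in[1,1.016]$.

**Step 2: the quadratic term.** Let $D=C-C_\perp$, so that $0\le D\le\bar D:=\min(u,v)-uv$. Put $d\eta=w\,dD$ and
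$$a=\int d\eta=\theta\int wWD .$$
By (2.1), $\int D\le s_*/4$, and therefore $0\le a\le0.098$.

For $u\le\frac12$ define
$$\lambda_1(u,v)=\Big(\int_v^1 (w|B|)(u,y)\,dy\Big)\Big(|B(u,v)|+W(u,v)\max_{y\ge v}\bar D(u,y)\Big).$$
Extend this by $\lambda_1(1-u,1-v)=\lambda_1(u,v)$. Let $\lambda_2(u,v)=\lambda_1(v,u)$ and
$$\lambda=\lambda_1+\lambda_2+w\xi_+\bar D+0.022\cdot1_{\{\kappa\ge1/4\}},\qquad m=w+\theta\xi-\theta^2\lambda .$$
We claim that
$$a+\frac\theta4Q(\eta)\ \ge\ \theta\int w^2D\,dC+\theta\int wmD-\frac\theta4a^2.\tag{4.4}$$

Both sides are continuous under uniform convergence of copulas, and Bernstein approximation preserves PQD. So we may assume that $D$ is smooth. Write $F=w_vD$, $X=w_vD_u$ and $Y=w_{uv}D$. For fixed $u$, put $\langle f,h\rangle=\iint\operatorname{sgn}(v-y)f(v)h(y)\,dv\,dy$. Since $D$ vanishes on the boundary, integration by parts gives
$$\int k(z,\cdot)\,d\eta=4wD-2\int\operatorname{sgn}(v-y)F(u,y)\,dy-2\int\operatorname{sgn}(u-x)(w_uD)(x,v)\,dx+\int k(z,\cdot)Y .$$

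Integrate this against $\eta$. The second term yields $4\int ww_vDD_u+2\int\langle X,F\rangle du$, where $4\int ww_vDD_u=-2\int(w_uw_v+ww_{uv})D^2$. The third term is its transpose. For the last term, use the displayed formula once more. Altogether,
$$Q(\eta)=4\int w^2D\,dD-4\int w_uw_vD^2+\iint kYY+2\int\langle X-Y,F\rangle\,du+(\text{transposed term}).\tag{4.5}$$
The second term is at least $-4\theta^2\int w^2\xi_+\bar DD$, and the third is at least $-a^2$.

For the fourth term we add a total derivative. With $P(u)=\int F\,dv$,
$$2\langle X-Y,F\rangle+(P^2)'=4\iint_{y>v}\big[X(y)F(v)+F(y)Y(v)\big]\,dy\,dv .$$
Both products contain the factor $D(u,v)$ at the lower of the two points. As $|D_u|\le1$, we obtain
$$2\int_0^{1/2}\langle X-Y,F\rangle\,du\ge-P(\tfrac12)^2-4\theta^2\int_{u\le1/2}w\lambda_1D .$$
The other three half-squares are treated by symmetry.

The Lipschitz property gives $D(\frac12,v)^2\le\int_{1/4}^{3/4}D\,du$. By (4.3) and the Cauchy–Schwarz inequality,
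$$P(\tfrac12)^2\le\frac{1.016^2\,\theta^4}{48}\int_{1/4\le u\le3/4}D .$$
On this strip $\kappa\ge\frac14$, and hence $w\ge0.778$. The four boundary terms together are therefore at most $4\theta^2\cdot0.022\int_{\kappa\ge1/4}wD$. Inserting these bounds into (4.5) proves (4.4).

**Step 3: reduction to pointwise estimates.** The function $\log w-\theta g/2$ is constant. Consequently $\frac\theta4\tau(\Gamma)-H(\Gamma|C_\perp)$ has derivative $\tau_\theta/4$ in $\theta$, so it equals $\Lambda(\theta)$. For the same reason,
$$R(\theta)=\log(1+a)+\frac\theta4Q(\gamma_\theta-\Gamma),\qquad \gamma_\theta-\Gamma=\frac{\eta-a\Gamma}{1+a}.$$
We have $(1+a)^2\log(1+a)\ge a+\frac32a^2$ and
$$\frac\theta2\int g\,d\eta=\frac\theta2\int(gw)_{uv}D=a+\theta\int wD\Big(\theta\xi+\frac\theta2gW\Big).$$
Together with (4.4), this gives
$$(1+a)^2R(\theta)\ge\theta\int w^2D\,dC+\theta\int w\tilde mD,\qquad \tilde m:=m-a\Big[\theta\xi+\Big(\frac{\theta g}2+\frac\theta4-\frac12\Big)W\Big].\tag{4.6}$$
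If $\xi\le0$, then $r\le\frac12$ by (4.2), so $g\le\theta/4$ and $\tilde m\ge m$. If $\xi>0$, then $g\le1$ and $a\le0.098$ give
$$\tilde m\ge0.969w+0.886\,\theta\xi-\theta^2\lambda.\tag{4.7}$$

Similarly, expanding $Q(\Gamma+\eta)$ and using $\tau_\theta+(1+\tau_\theta)a/2\le0.151$, we get
$$\frac\theta4(1+a)^2\big(\tau(\gamma_\theta)-\tau_\theta\big)\ge\theta\int wjD,\qquad j:=m+\theta\xi+\frac\theta2(g-0.151)W.\tag{4.8}$$

**Step 4: the quadrants on the main diagonal.** We show that $\tilde m\ge0.007$ and $j\ge0$ there. By symmetry, let $u,v\le\frac12$. Then $g\ge0$, $w\ge0.968$, and
$$j\ge m':=m+\theta\xi-0.0661W=0.8678w+1.9339\,\theta\xi-\theta^2\lambda .$$

Suppose that $B\le0$. The first factor of $\lambda_1$ is then $(w-w(u,1))/\theta\le\hat\kappa$. Since $A\le0.216$ in this quadrant, $q=\int_0^uw(x,v)\,dx\ge0.95wu$. The second factor is thus at most $1-1.9wu+Wu(1-u)$. Maximizing this expression in $u$ gives
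$$\lambda_1\le\hat\kappa\Big(1+\frac{(0.1w+\theta\xi)_+^2}{4W}\Big).\tag{4.9}$$
The same bound holds for $\lambda_2$ if $A\le0$. Since $B>0$ forces $v<u$, the numbers $A$ and $B$ cannot both be positive. Up to transposition, two cases remain.

*Case $A\le0\le B$.* By (4.9), $\lambda_2\le1.002\hat\kappa$. By (4.3), $\lambda_1\le(0.432-B)(B+w/2)$. Using $\xi\ge-B$ and $B\le0.216$, we find
$$m'\ge0.867w+1.694\xi-0.767\lambda\ge0.27-1.28B+0.76B^2\ge0.02 .$$
Both $\tilde m$ and $j$ are at least $m'$.

*Case $A,B<0$.* If, say, $v\le u$, then $w(u,v)\ge w(u,u)\ge w(\frac12,\frac12)\ge1$. By convexity in $\xi$, the bracket in (4.9) is at most $1.002+0.081\xi$. The bound $q\ge0.95wu$ and its transpose give $w\bar D\le(1-\sqrt\xi)/1.9$, so $w\xi\bar D\le0.078$. Hence $\lambda\le1.102+1.164\xi$, and $m'>0$ follows. Moreover, by (4.7),
$$\tilde m\ge0.969+0.886\,\theta\xi-\theta^2(1.102+1.164\xi).$$
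The right-hand side is concave in $\theta$ and affine in $\xi$. It is at least $0.007$ at the corners of $[0,\bar\theta]\times[0,1]$, and hence everywhere.

**Step 5: the other two quadrants.** By symmetry, let $u\le\frac12\le v$, so that $B\le0\le A$. For $y\ge v$ we have $|B(u,y)|\le1-2w_0u\le1-u$. The first factor of $\lambda_1$ is therefore at most $(1-p)(1-u)$. Since $q\ge wu(1-\theta u/2)\ge0.78wu$, the second factor is at most
$$1-2q+wu\le(1-q)(1+u).$$
Thus $\lambda_1\le(1-p)(1-q)$, and symmetrically $\lambda_2\le pq$. As $r\ge0.174$ when $\kappa\ge\frac14$, we conclude that $\lambda\le1.13\hat\kappa$. By (4.2),
$$\tilde m\ge m\ge w_0-\theta+2\theta r\ge w_0-\theta+2\theta w_0\kappa.\tag{4.10}$$

Now $w_0>\theta$ exactly when $\theta<\log2$. Assertion 1 therefore follows from (4.6), Step 4 and (2.1).

For $\theta\ge\theta_*$, put $\kappa_1=1.6(\theta-\theta_*)$. We have $2\theta w_0\ge0.96$ and $\theta-w_0\le1.5(\theta-\theta_*)$. Also $\theta w\le1$ in this quadrant. So (4.10) gives $\theta w\tilde m\ge-(\kappa_1-\kappa)_+$. Here $\kappa\ge\max(u,1-v)$ and $D\le u(1-v)$. Integration over both quadrants yields
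$$R(\theta)\ge-\kappa_1^5/10\ge-(\theta-\theta_*)^2/100,$$
since $\theta-\theta_*\le\log1.2$. This is assertion 2.

Finally, let $\theta=\bar\theta$. After inserting $\lambda\le1.13\hat\kappa$, the lower bound for $j$ is increasing in $\hat\kappa$. By (4.2),
$$j\ge j_0(\kappa):=w_0-2\theta+(5\theta-1.13\theta^2)r+\theta(\kappa-0.5755)(2w_0-\theta+4\theta r),$$
where $r=(2.4^\kappa-1)/1.4$. The function $j_0$ is convex on $[0,1]$, with $j_0(0.36)=-0.4420\ldots$ and $j_0'(0.36)=3.582\ldots$. Hence $j\ge3.58\kappa-1.732$.

For $\kappa\le\frac12$, convexity gives $\theta w\le0.548+0.602\kappa$. Furthermore,
$$(0.548+0.602\kappa)(1.732-3.58\kappa)\le1.23(1-2\kappa),$$
because the difference is a quadratic with negative discriminant. By (4.1), $\theta wj\ge-1.23(1-2u)(2v-1)$. The right-hand side of (4.8) is therefore at least $-1.23\cdot2/24^2$. We conclude that
$$\tau(\gamma_{\bar\theta})\ge0.0965-\frac{4}{\bar\theta}\cdot\frac{1.23}{288}>0.0769>s_*. \qquad ∎$$

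## 5. Proof of Theorem 4.1

Proposition 4.2 compares exponential rates. Since $C$ may approach $C_0$ at any speed, we need estimates whose errors are proportional to $\delta:=\tau(C)-\tau(C_0)$. For complex $\zeta$ put $G_C(\zeta)=E_Ce^{\zeta S/n}$. The first lemma is a standard type of argument for zeros of partition functions, cf. [2].

**Lemma 5.1.** *Let $n$ be large and $|\zeta|\le1$, and let $Z_1,\dots,Z_n$ be independent with arbitrary laws. Then $G=Ee^{\zeta S/n}$ is nonzero and $|\log G|\le Kn$. Fixing the position of one point multiplies $|G|$ by at most $8$.*

*Proof.* For a graph $\mathcal E$ put $G_{\mathcal E}=E\prod_{ij\in\mathcal E}e^{\zeta k(Z_i,Z_j)/2n}$. We show, by induction on the number of edges and for all laws, that $G_{\mathcal E}\ne0$ and
$$\int|G_{\mathcal E}(Z_i=z)|\,d\Pr\nolimits_{Z_i}(z)\le\tfrac32|G_{\mathcal E}|\quad\text{for all } i .$$
For isolated vertices the inequality is trivial. Otherwise, remove the edges at $i$ to obtain $\mathcal E_0$, fix $Z_i=z$, and put the edges back one at a time. By induction, each step contributes a factor within $\frac32(e^{1/2n}-1)$ of $1$. Thus $G_{\mathcal E}(Z_i=z)=G_{\mathcal E_0}e^{\psi(z)}$ with $|\psi|\le0.8$.

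Since $\operatorname{Re}e^\psi\ge\frac23|e^\psi|$, the induction is complete. This representation also gives the factor $\frac32e^{1.6}<8$. Removing the vertices one at a time gives $|\log G|\le Kn$. ∎

**Lemma 5.2.** *The functions $L_C=\frac1n\log G_C$ converge locally uniformly on $|\zeta|<1$ to an analytic function $\Lambda_C$. Let $C_0$ be regular and $C\ge C_0$. Then $|L_C-L_{C_0}|\le K\delta$ and*
$$L_C-L_{C_0}=\Lambda_C-\Lambda_{C_0}+o(\delta)$$
*as $n\to\infty$, uniformly in $C$ and locally uniformly in $\zeta$.*

*Proof.* By (2.1), $\int D\le\delta/4\varrho$. Apply Lemma 2.2 to $e^{\zeta S/n}$. Its first and second differences produce factors $O(1/n)$ and $O(1/n^2)$. With Lemma 5.1 we get $|\frac d{d\varepsilon}\log G_{C_\varepsilon}|\le Kn\delta$, which is the asserted bound.

The $j$-th cumulant of $S$ is $\sum_{l\le j+1}\binom nlF_{j,l}(C)$, since only connected families of pairs contribute. Each $F_{j,l}$ is a fixed polynomial in pattern probabilities, so (2.2) gives $|F_{j,l}(C)-F_{j,l}(C_0)|\le K_j\delta$. Hence every Taylor coefficient of $L_C$ and of $(L_C-L_{C_0})/\delta$ converges uniformly in $C$. Both families are bounded on the unit disc, and the claims follow. ∎

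The first two cumulants give $\Lambda_C'(0)=\tau(C)/4$ and $\Lambda_C''(0)=\frac14\operatorname{Var}_C\big(\int k(Z_1,\cdot)\,dC\big)$. The latter is positive for regular $C$. For real $\theta$, Jensen's inequality gives
$$\Lambda_C(\theta)\ge\frac\theta4\tau(\gamma)-H(\gamma|C).\tag{5.1}$$

The next proof uses the Edwards–Sokal coupling [5] and the usual symmetrization for quadratic statistics [7].

**Lemma 5.3.** *Fix a regular $C_0$ and $r,N>0$. Let $n$ be large and $\|C-C_0\|_\infty\le Kn^{-1/15}$. Then*
$$|G_C(\theta+iy)|\le n^{-N}G_C(\theta)\qquad\text{for } |\theta|\le\tfrac34,\ r\le|y|\le\pi n .$$
*The same holds when up to three points are fixed.*

*Proof.* Every square of side $\ell\ge n^{-1/40}$ has $C$-mass at least $\varrho\ell^2/2$. We have to bound $Ee^{iyS/n}$ under the law tilted by $e^{\theta S/n}$.

*Small frequencies.* Let $|y|\le n^{1/50}$, and use a grid of mesh $\ell=1/\lfloor n^{1/40}\rfloor$. Given the other points, each free point has density at most $e^{3/4}<3$ with respect to $C$. So, outside an event of probability $O(e^{-\sqrt n})$, each row and each column contains at most $3n\ell$ points.

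Condition on all but $M=\lfloor n^{1/4}\rfloor$ free points, and suppose that the conditioned points satisfy this bound. Let $F(z)=\frac1{2n}\sum k(z,Z_j)$, summed over the conditioned points. This function varies by $O(\ell)$ on adjacent cells. Along the left edge it passes from $\frac12-o(1)$ to $-\frac12+o(1)$. As $\ell|y|\to0$, there are two cells between which $yF$ differs by an amount in $[\min(1,r)/4,\frac12]$. With $\zeta=\theta+iy$, it follows that
$$\Big|\int e^{\zeta F}dC\Big|\le(1-c\ell^4)\int e^{\theta F}dC .$$

The interaction among the $M$ points has an exponent of size $O(n^{-1/3})$. Expand its exponential to order $J$. Each term involves at most $2J$ points, and the integrals over the others factorize. The conditional expectation is therefore $O\big((1-c\ell^4)^{M-2J}+n^{-J/3}\big)$. This suffices for $J>3N$.

*Large frequencies.* Let $|y|>n^{1/50}$ and $\omega=y/n$. Up to a constant, the tilting factor of a pair is $1+(e^{|\theta|/n}-1)\chi_{ij}$, where $\chi_{ij}$ is an indicator. Expanding the product couples the sample to a random graph. Given the sample, its edges are independent and have probabilities at most $3/4n$. Given the graph, its isolated free points are i.i.d. with law $C$ and independent of the rest. Up to probability $e^{-cn}$ there are at most $0.45n$ edges, and hence at least $n/11$ such points.

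Take $L=\lfloor n^{1/200}\rfloor$ squares of side $1/L$ along the diagonal, and divide each into $4\times4$ cells. In square $l$, let $\mathcal A_l$ consist of the isolated free points in the cells $(1,1)$ and $(3,1)$. Let $\mathcal B_l$ consist of those in $(2,2)$ and $(4,2)$. By independent thinning, we arrange that each of these cells receives a given point with the same probability $c/L^2$.

Up to probability $O(e^{-\sqrt n})$, every group has at least $M=\lceil1/|\omega|\rceil$ members. Keep the first $M$ in each group, and condition on the memberships and on all other points.

A point of $\mathcal A=\bigcup\mathcal A_l$ and a point of $\mathcal B=\bigcup\mathcal B_l$ are discordant exactly when they lie in the cells $(3,1)$ and $(2,2)$ of the same square. Hence
$$T=T_1(\mathcal A)+T_2(\mathcal B)+\sum_l\alpha_l\beta_l,$$
where the $\alpha_l,\beta_l$ are independent $\mathrm{Bin}(M,\frac12)$ variables. Let primes denote independent copies. Two applications of the Cauchy–Schwarz inequality give
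$$|Ee^{i\omega T}|^4\le\big(Ee^{i\omega(\alpha-\alpha')(\beta-\beta')}\big)^L=\big(E\cos^{2M}(\omega(\beta-\beta')/2)\big)^L .$$
With probability at least $c$ we have $\sqrt M/2\le|\beta-\beta'|\le\sqrt M$. In that case $1/(2\sqrt M)\le|\omega(\beta-\beta')|\le\pi$, and the power of the cosine is at most $e^{-1/16}$. The right-hand side is thus at most $e^{-cL}$. ∎

**Proposition 5.4.** *Let $C_0$ be regular, and let $C=C_n\ge C_0$ satisfy $0<\delta\to0$. Let $s_n\to4\Lambda_{C_0}'(\vartheta)$, where $|\vartheta|<\frac34$ and $\Lambda_{C_0}''(\vartheta)>0$. If $\vartheta\ne0$, assume also that*
$$\liminf_{n\to\infty}\frac{\Lambda_C(\vartheta)-\Lambda_{C_0}(\vartheta)}{\vartheta\delta}>0.$$
*Then $\Pr_C(\hat\tau_n\ge s_n)>\Pr_{C_0}(\hat\tau_n\ge s_n)$ for large $n$.*

*Proof.* Write the event as $\{S\ge x\}$ with $x\in n(n-1)/4+\mathbb Z$. Put $\Delta=L_C-L_{C_0}$ and
$$\phi_\varepsilon(\zeta)=L_{C_0}(\zeta)+\varepsilon\Delta(\zeta)-\zeta x/n^2,\qquad 0\le\varepsilon\le1 .$$
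By Lemma 5.2, there is $r>0$ such that $\operatorname{Re}\phi_\varepsilon''\ge c$ on $|\zeta-\vartheta|\le2r$. There is also a real critical point $\theta_\varepsilon\to\vartheta$, uniformly in $\varepsilon$. Put $\mu_\varepsilon=\phi_\varepsilon(\theta_\varepsilon)$, so that $d\mu_\varepsilon/d\varepsilon=\Delta(\theta_\varepsilon)$.

The functions $\Delta(\zeta)/(\delta\zeta)$ are analytic and uniformly bounded. They are at least $c$ at $\theta_\varepsilon$. For $\vartheta\neq0$ this follows from the assumption. For $\vartheta=0$ their values tend to $\frac14$.

*Case $\delta\ge n^{-1/5}$.* Let $\varepsilon\in\{0,1\}$. Then
$$\Pr\nolimits_{C_\varepsilon}(S\ge x)=e^{n\mu_\varepsilon+O(\sqrt n)}\ \text{ if }\theta_\varepsilon\ge0,\qquad \Pr\nolimits_{C_\varepsilon}(S<x)=e^{n\mu_\varepsilon+O(\sqrt n)}\ \text{ if }\theta_\varepsilon\le0 .$$
The upper bounds are Chernoff's inequality. For the lower bounds, tilt at $\theta_\varepsilon\pm K/\sqrt n$ and use Chebyshev's inequality.

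If $\vartheta=0$, then $d\theta_\varepsilon/d\varepsilon=-\Delta'/\phi_\varepsilon''\le-c\delta$. So, for any $\vartheta$, if $\theta_0$ and $\theta_1$ are both nonnegative, then $\mu_1-\mu_0\ge c\delta^2$. If both are nonpositive, then $\mu_0-\mu_1\ge c\delta^2$. Since $n\delta^2\ge n^{3/5}$, the claim follows in either case.

Otherwise $\vartheta=0$ and $\theta_1<0<\theta_0$. Then $E_{C_0}S<x<E_CS$, and these means differ by much more than $n^{3/2}$. By Lemma 5.2, $S$ is asymptotically normal on the scale $n^{3/2}$ under both laws. The two probabilities thus differ by at least $\frac12-o(1)$, in the required direction.

*Case $\delta<n^{-1/5}$.* Since $D$ is Lipschitz, $\|D\|_\infty^3\le K\int D\le K\delta$. Lemma 5.3 therefore applies to every $C_\varepsilon$.

Let $\mu=\max_\varepsilon\mu_\varepsilon$, and let $\theta$ be the critical point belonging to a maximizer. The first-order condition in $\varepsilon$ gives $\phi_0(\theta),\phi_1(\theta)\le\mu$. By Fourier inversion, with $\zeta=\theta+iy$,
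$$\Pr\nolimits_C(S\ge x)-\Pr\nolimits_{C_0}(S\ge x)=\frac1{2\pi}\int_{-\pi n}^{\pi n}\frac{(G_C-G_{C_0})(\zeta)\,e^{-\zeta x/n}}{n(1-e^{-\zeta/n})}\,dy .$$
The singularity at $\zeta=0$ is removable. The integral over $|y|\le r$ equals
$$\int_0^1\int_{-r}^r\frac{\Delta(\zeta)}{1-e^{-\zeta/n}}\,e^{n\phi_\varepsilon(\zeta)}\,dy\,d\varepsilon .$$

Move the inner contour to $\operatorname{Re}\zeta=\theta_\varepsilon$. The horizontal pieces have length $o(1)$ and contribute $O(n\delta e^{n\mu_\varepsilon-cn})$. By Laplace's method, the inner integral is at least $c\delta\sqrt n\,e^{n\mu_\varepsilon}$. Since $\mu_\varepsilon$ is Lipschitz in $\varepsilon$, the double integral is at least $c\delta n^{-1/2}e^{n\mu}$.

For $|y|\ge r$ the denominator is bounded away from zero. We claim that the numerator is $O(\delta n^{3-N}e^{n\mu})$. If $\delta\ge1/n$, apply Lemma 5.3 to its two terms separately. If $\delta<1/n$, Lemmas 2.2, 5.3 and 5.1 give
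$$|(G_C-G_{C_0})(\zeta)|\le K\delta n^{3-N}\max_\varepsilon G_{C_\varepsilon}(\theta),$$
and the maximum is at most $KG_{C_0}(\theta)$ by Lemma 5.2. With $N=5$, this part of the integral is $O(\delta n^{-1}e^{n\mu})$. The total is therefore positive. ∎

*Proof of Theorem 4.1.* (a) Suppose that the inequality fails for $(C_n,s_n)$ along a sequence $n\to\infty$. After passing to a subsequence, $s_n\to s=\tau_\vartheta$ with $0\le\vartheta<\theta_*$, and $C_n\to C$ uniformly.

If $C=C_\perp$, then Proposition 5.4 gives a contradiction. Its assumption holds by (5.1) and Proposition 4.2(1).

If $\tau(C)>s$, the probability under $C_n$ tends to one, whereas under independence it is at most $\frac12+o(1)$.

There remains the case $0<\tau(C)\le s$. By Proposition 4.2(3), there is a largest $\theta\in[0,\bar\theta)$ with $\tau(\gamma_\theta)=s$. Since $\Lambda''\ge1/40$, parts (1) and (2) of that proposition give
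$$H(\gamma_\theta|C)=\frac{\theta s}4-\Lambda(\theta)-R(\theta)\le I(s)-\frac{(\theta-\vartheta)^2}{80}-R(\theta)<I(s).$$
Increase $\theta$ slightly, so that $\tau(\gamma_\theta)>s$ and still $H:=H(\gamma_\theta|C)<I(s)$.

The measures proportional to $w\,dC_n$ have Kendall's tau tending to $\tau(\gamma_\theta)$, and their entropies relative to $C_n$ tend to $H$. A change of measure and Chebyshev's inequality give $\Pr_{C_n}(\hat\tau_n\ge s_n)\ge e^{-nH-o(n)}$. Under independence, Chernoff's inequality bounds the probability by $e^{-nI(s)+o(n)}$. This is a contradiction.

(b) If no suitable $\sigma$ and $n_0$ exist, the inequality fails along a sequence with $n\to\infty$ and $s_n\to\tau(C_0)$. Proposition 5.4 with $\vartheta=0$ excludes $\delta\to0$, so we may assume that $\delta\ge c$. The bounded differences inequality then gives $\Pr_{C_n}(\hat\tau_n<s_n)\le e^{-cn}$.

Now tilt the law under $C_0$ by $e^{\theta S/n}$, with a small fixed $\theta<0$. Since $\Lambda_{C_0}''(0)>0$, the event $\{\hat\tau_n<s_n\}$ has tilted probability tending to one. The likelihood ratio is at most $e^{|\theta|n/2}$. Hence $\Pr_{C_0}(\hat\tau_n<s_n)\ge\frac12e^{-|\theta|n/2}$, which gives a contradiction for $|\theta|$ small. ∎

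We close with two ways of reading the threshold.

**Example 5.5.** Tolerate a fixed fraction $f\le\frac12$ of discordant pairs, that is, $t=\lfloor f\binom n2\rfloor$. The critical fraction is $f_*=(1-s_*)/2=0.4616\ldots$. If $f>f_*$, then for large $n$ the coefficient $\operatorname{OPD}_n^t$ is positive for every PQD copula other than $C_\perp$. If $f<f_*$, then for large $n$ it is negative for some PQD copula.

**Example 5.6.** Consider the one-sided, non-randomized Kendall test of size $\alpha_n\in(0,\frac12]$, and suppose that $n^{-1}\log(1/\alpha_n)\to b$. By the Gärtner–Ellis theorem, $\Pr_{C_\perp}(\hat\tau_n\ge s)=e^{-nI(s)+o(n)}$ for $0\le s<1$. Hence, for large $n$, the test is unbiased against all PQD alternatives if
$$b<I(s_*)=\frac{s_*\log2}4-\Lambda(\log2)=0.00662\ldots,$$
and it is biased if $b>I(s_*)$. For small levels $\alpha$, the transition thus occurs at about $151\log(1/\alpha)$ observations.
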